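# How Much Data Does Extraction Protection Cost under Sparse Relative Probability Shifts?

Claude

*Autonomous unpublished manuscript*

## Abstract

SCP-$\Delta_r$ protects a fine-tuned language model by splitting its training data, keeping $m$ token-level shifts from each part, and taking a minimum. We ask how much this loses relative to learning from all the data, and which $m$ loses least. For a next-token distribution that satisfies SpaRPS with respect to a known base model, we determine the minimax excess cross-entropy, including its leading constant, over all learners that hide a repeated canary. With $n$ tokens, two partitions and enough data, extraction probability $n^{-1/2}$ is free to first order, and any smaller power of $n$ is not. A variant of SCP-$\Delta_r$ attains this whole trade-off, reaching the free point at $m\approx\sqrt n$. With scarce data, protection can cost more than a threefold increase in risk, and a different algorithm is optimal.

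## 1 Introduction

Defenses based on Near Access Freeness (NAF) train constituent models on disjoint partitions of a dataset and keep what the constituents agree on. Segal, Elovici and Shabtai (2026) apply this approach to training data extraction (TDE). They idealize fine-tuning as a Sparse Relative Probability Shift (SpaRPS) of a base model. Their algorithm, SCP-$\Delta_r$, enforces this structure by retaining $m$ shifts per constituent.

Their utility bounds compare the aggregate with its constituents, and their unprotected baseline is trained on one partition. An owner with no privacy concerns would train on all partitions. In this work, we measure the cost of protection against that alternative.

**Splitting can be free.** With two partitions, one might expect to lose half of the data. However, a chance fluctuation must occur in both partitions to survive the minimum. Each constituent can therefore halve its evidence threshold, which compensates for seeing half of the evidence. At this threshold, each constituent retains about $\sqrt n$ tokens.

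**Protection has an exact price.** A canary planted in one partition survives whenever the other partition retains it by chance, which has probability about $m/n$. Lowering $m$ thus improves protection and wastes data. We prove that no learner does better when data is plentiful.

**Scarce data changes the answer.** A real shift may then appear in only one partition, where it looks like a canary. Our optimal learner grants such tokens a partial shift and hides them among decoys.

**Contributions.**

1. We find the minimax risk under a TDE constraint, with its leading constant, for every base model whose largest probability tends to zero and every polynomial sample size (Theorem 3.4).
2. We show that a variant of SCP-$\Delta_r$ is optimal in the data-rich regime and identify its optimal smoothing level (Theorem 4.1, Corollary 4.2).
3. We give a learner that is optimal in all regimes (Theorem 4.3).

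Section 2 reviews the background, Section 3 states the main theorem, and Section 4 presents the algorithms. Section 5 evaluates the constant. Proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Preliminaries

We fix a prompt. Let $Y$ be a vocabulary of size $n$, let $\ell=\log n$, and let $b>0$ be the base distribution. For $x\ge0$ and $v>0$, write
$$d(x,v)=x\log(x/v)-x+v .$$
For a vector $x$ of counts, let $|x|=\sum_kx_k$ and $x^-=|x|-\max_kx_k$.

The sparsity $s\ge1$, the number of partitions $K\ge2$, and the protection exponent $\gamma\in[0,1)$ are fixed. The base $b$ and the sample size $N$ vary as $n\to\infty$, subject to
$$\max_yb(y)\to0,\qquad N/\ell\to\infty,\qquad \log N=O(\ell).$$

### 2.2 NAF and SCP-$\Delta_r$

Vyas et al. (2023) introduced NAF and aggregation by a pointwise minimum. Segal et al. (2025) applied the minimum to relative probabilities, and Segal et al. (2026) added base-model smoothing. Kalai et al. (2025) found the optimal trade-off between abstention and the probability of unsafe outputs for given constituents. These works do not identify the optimal statistical cost of learning a sparse shift under protection.

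### 2.3 Sparse Estimation

Sharp constants for sparse Gaussian means go back to Donoho et al. (1992). The closest result to ours is that of Yano, Kaneko and Komaki (2018, Proposition 2.1). For sparse Poisson means with zero background and no protection, they obtain the Kullback–Leibler constant $1/e$. This constant reappears at one corner of our formula. Mourtada (2025) gives rates for sparse discrete distributions. Arias-Castro and Wang (2015) distinguish low and high counts in sparse Poisson detection.

Ye, Feldman and Talwar (2025) determine the Kullback–Leibler risk under record-level differential privacy, up to constant factors. We allow the secret to be repeated arbitrarily often, and the constant is our object of study. Feldman (2020) showed that learning from rare examples can require memorizing them, an effect that our scarce-data results quantify.

Combining selections from disjoint samples appears in Meinshausen and Bühlmann (2010) and Amiraz et al. (2021). Our decoys follow the idea of randomized response (Warner, 1965). Medians of block estimates and the change-of-measure method are standard tools.

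## 3 The Cost of Protection under SpaRPS

### 3.1 Learning and Extraction

**Definition 3.1 (SpaRPS learning).** Let $\mathcal P_s$ consist of the positive distributions $p$ that equal $\alpha b$ outside a set $S$ of at most $s$ tokens, for some $\alpha\ge1/2$. Each partition contains a Poisson number of i.i.d. tokens from $p$, with mean $N/K$. Equivalently, the counts
$$X_{ky}\sim\mathrm{Poi}(Np(y)/K)$$
are independent. Write $X_y=(X_{1y},\dots,X_{Ky})$.

A *learner* knows $b,N,s,K$ and maps the counts, possibly at random, to a distribution $r$. Its *risk* is $\sup_{p\in\mathcal P_s}\mathbb E\,\mathrm{KL}(p\|r)$.

Every aggregation of constituents fitted to the partitions' counts is a learner. The following game combines the canaries of Carlini et al. (2019) with a reconstruction criterion like that of Balle et al. (2022).

**Definition 3.2 (Canary game).** Fix $p\in\mathcal P_s$, a partition $i$, and an integer $J\ge0$. A token $Z$, uniform on $Y$, is inserted $J$ times into partition $i$. The adversary knows $p,b,i,J$ and the learner. It observes all of $r$ and guesses $Z$.

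The learner is *$\gamma$-protected* if every adversary succeeds with probability at most $n^{-\gamma}$, for all $p,i,J$. Let $R_\gamma$ be the infimum of the risk over $\gamma$-protected learners.

In particular, $R_0$ is the unprotected risk when all the data is used. Blind guessing succeeds with probability $n^{-1}$.

### 3.2 The Minimax Risk

Group the tokens into *tiers* by their expected base counts:
$$T_0=\{y:Nb(y)\le1/n\},\qquad T_j=\{y:2^{j-1}/n<Nb(y)\le2^j/n\}\quad(j\ge1).$$
There are $O(\ell)$ nonempty tiers. Each has a *scarcity* $a_j=\max\{0,1-\log_n2^j\}$ and a *size exponent* $\nu_j=\log_n|T_j|$. We write $a_y,\nu_y$ for the values of the tier containing $y$. Throughout, $\nu'=\nu+\gamma-1$.

**Definition 3.3 (Cost function).** For $a\in(0,1]$ and $\nu\in[0,1]$, let
$$g(x)=\min\Big\{a,\ \max\{0,\ \nu-a|x|,\ \nu'-ax^-\}\Big\},\qquad C_\gamma(a,\nu)=\sup_{\lambda>0}\ \lambda\,\mathbb E\,g(W),$$
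where $W$ has $K$ independent $\mathrm{Poi}(\lambda/K)$ coordinates. For $a=0$, let
$$C_\gamma(0,\nu)=\max\Big\{\nu,\ \frac{K}{K-1}\,\nu'\Big\}.$$

**Theorem 3.4 (Exact cost of protection).**
$$R_\gamma=\Big(\max_jC_\gamma(a_j,\nu_j)+o(1)\Big)\frac{s\log n}{N}.$$

The lower bound is proved in Appendix A.2. The upper bound follows from Theorem 4.3.

To interpret $g$, measure evidence in units of $\log n$. Each occurrence of a scarce token supplies $a$ units. A token needs $\nu$ units to stand out from its tier. To be released safely, it also needs $\nu'$ units after its most favorable partition is discarded. The loss per expected occurrence is the larger shortfall, capped by the loss $a$ of simply using the base model.

## 4 Optimal Smoothing

Both algorithms first estimate the scale $\alpha$, which plays the role of the typical probability in SCP-$\Delta_r$.

Split $Y$ into $2s+3$ fixed blocks $B$, each with $b(B)\ge1/(4s+6)$. This is possible because $\max b\to0$. Take the median over blocks of $\sum_{y\in B}|X_y|/(Nb(B))$. Round it to a multiple of $N^{-1/2}$ and clip it to $[1/2,2]$. Call the result $\hat\alpha$, and set $\hat\mu_y=\hat\alpha Nb(y)$.

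### 4.1 Smoothing with Plentiful Data

We call the problem *data-rich* if $N\min_yb(y)\ge n^{-o(1)}$.

**Algorithm 1 (Smoothing level $m$).**

1. Constituent $k$ retains $I_k=\{y:d(X_{ky},\hat\mu_y/K)\ge\log(n/m)\}$.
2. Set $u_y=K(1+\min_kX_{ky})$ for $y\in\bigcap_kI_k$, and $u_y=\hat\mu_y$ otherwise.
3. Return $r\propto u$.

For upward shifts, step 2 is the pointwise minimum of the smoothed constituents. The algorithm differs from SCP-$\Delta_r$ in its normalization, in adding the linear terms of $d$ to the score, and in using a threshold in place of a top-$m$ list.

**Theorem 4.1 (Algorithm 1).** Suppose the problem is data-rich and $m=n^{1-\theta+o(1)}$, with $\theta\in(1/K,1]$. Then:

1. $\mathbb E|I_k|\le s+m\,n^{o(1)}$.
2. Extraction succeeds with probability at most $n^{o(1)}\big(n^{-1}+(m/n)^{K-1}\big)$, even if the adversary also knows the counts before insertion.
3. The risk is at most $(K\theta+o(1))\,s\ell/N$.

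A proof is given in Appendix A.3.

**Corollary 4.2 (Optimal smoothing level).** In the data-rich regime,
$$R_\gamma=\Big(\max\Big\{1,\frac{K\gamma}{K-1}\Big\}+o(1)\Big)\frac{s\log n}{N}.$$
Algorithm 1 approaches this constant as $\theta\downarrow\max\{1/K,\gamma/(K-1)\}$.

*Proof.* All $a_j$ tend to zero. Since there are $O(\ell)$ tiers, $\max_j\nu_j\to1$. Apply Theorems 3.4 and 4.1 and the continuity of $C_\gamma$ (Lemma A.1). ∎

Thus protection is free to first order exactly when $\gamma\le1-1/K$, and the free point corresponds to $m\approx n^{1-1/K}$.

### 4.2 Graded Smoothing with Decoys

Let $\eta\to0$ sufficiently slowly, as specified in Appendix A.4. Define the *levels* $\mathcal L=\{0,\eta,2\eta,\dots\}\cap[0,2]$.

**Algorithm 2.** For each token $y$:

1. Compute the evidence
$$E_0=\frac{d(|X_y|,\hat\mu_y)}{\ell},\qquad E_k=\frac{d\big(|X_y|-X_{ky},\ (K-1)\hat\mu_y/K\big)}{\ell}\quad(1\le k\le K).$$
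2. Let $t_y$ be the least level that is at least
$$2\eta+\max\Big\{\nu_y-E_0,\ \nu'_y-\min_{k\ge1}E_k\Big\}.$$
3. If $t_y=0$, set $u_y=1+|X_y|$.
4. Otherwise, using fresh randomness, reset $t_y$ to each positive level $t$ with probability $\rho_{y,t}=n^{-\eta}\min\{1,n^{t-\nu_y}\}$. Leave it unchanged with the remaining probability. Set $u_y=\hat\mu_y+n^{-t_y}$.

Return $r\propto u$.

The tokens reset in step 4 are the decoys. They add negligible total mass, but at each level they are numerous enough to hide a canary.

**Theorem 4.3 (Algorithm 2).** For large $n$, Algorithm 2 is $\gamma$-protected. Uniformly over $p\in\mathcal P_s$,
$$\mathbb E\,\mathrm{KL}(p\|r)\le\Big(\sum_{y\in S}C_\gamma(a_y,\nu_y)+o(1)\Big)\frac{\log n}{N}.$$

A proof is given in Appendix A.4.

## 5 Evaluating the Constant

Take $K=2$ and a uniform base. If $N=n^{1-a+o(1)}$, the constant in Theorem 3.4 is $C_\gamma(a,1)$. At the two extremes,
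$$C_\gamma(0,1)=\max\{1,2\gamma\},\qquad C_\gamma(1,1)=\sup_\lambda\lambda\big[(1-2\gamma)e^{-\lambda}+2\gamma e^{-\lambda/2}\big].$$

| Regime | $\gamma=0$ | $\gamma=1/2$ | $\gamma\to1$ |
|---|---|---|---|
| Data-rich | $1$ | $1$ | $2$ |
| $N=n^{o(1)}$ | $1/e$ | $2/e$ | $\approx1.228$ |

**Effect of smoothing level.** In the data-rich regime, Algorithm 1 is $\gamma$-protected for every $\gamma<\theta$. By Theorems 3.4 and 4.1, its risk constant is therefore exactly $2\theta$. A fixed $m$ gives nearly perfect protection at the price of half the data. Raising $m$ toward $\sqrt n$ recovers the lost half.

**Effect of scarcity.** For $a>0$, every $\gamma>0$ has a positive cost. Indeed, the supremum defining $C_0(a,1)$ is attained at some $\lambda>0$. Increasing $\gamma$ never decreases $g$, and it strictly increases $g(j,0)$ for large $j$. At $a=1$, nearly perfect protection multiplies the risk by about $3.34$.

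**Effect of partial shifts.** Let $a=1$. Consider a learner that leaves a token at probability $n^{-1+o(1)}$ whenever one partition lacks it. A shifted token with expected count $\lambda$ then costs at least $(\lambda+o(1))\ell/N$ with probability $2e^{-\lambda/2}-e^{-\lambda}$. The learner's constant is thus at least $1.228$, whereas Algorithm 2 achieves $2/e\approx0.736$ at $\gamma=1/2$.

## 6 Discussion

**Scope of the model.** We treat one prompt, fixed sparsity, and a uniformly random one-token canary. Risk is measured without the canary. The lower bound covers all learners, including SCP-$\Delta_r$ applied to constituents fitted to the counts. The upper bounds concern Algorithms 1 and 2, and do not establish optimality for neural fine-tuning.

**Asymptotics.** The error terms decay slowly. For $n=32000$, the value $\sqrt n\approx179$ indicates a scale for $m$ and should not be read as a tuned parameter.

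**Stronger adversaries.** Our analysis of Algorithm 2 assumes that the adversary does not know the other samples. The exact cost against an adversary who does know them remains open outside the data-rich regime.

## 7 Conclusion

Under SpaRPS, the first-order cost of extraction protection is an explicit function of the base model, the sample size and the number of partitions. With plentiful data, smoothing followed by a minimum is optimal, and two partitions provide extraction probability $n^{-1/2}$ at no first-order cost. With scarce data, graded shifts and decoys attain the optimum.

## Impact Statement

These results can inform the choice of smoothing level and number of partitions. They do not certify any deployed model, and they require all copies of a secret to lie in one partition.

## A Proofs

Write $\lambda_y=Np(y)$ and $\mu_y=\alpha Nb(y)$. For large $n$, we have $\alpha\le(1-s\max b)^{-1}\le2$.

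### A.1 Auxiliary Lemmas

For $r\propto u$, direct calculation gives
$$N\,\mathrm{KL}(p\|r)=\sum_yd(\lambda_y,Nr(y))\le\sum_yd(\lambda_y,u_y).\tag{1}$$
We also use the identity
$$d(x,ve^w)=d(x,v)-(x-v)w+v(e^w-1-w)\tag{2}$$
and the elementary bounds
$$x\log(1/v)-1\le d(x,v)\le(x-v)^2/v,\qquad d(x,v+h)\le d(x,v)+h\quad(h\ge0).\tag{3}$$
For $X\sim\mathrm{Poi}(v)$, the Chernoff bounds are $\Pr[d(X,v)\ge\tau]\le2e^{-\tau}$ and $\Pr[X\le v-h]\le e^{-h^2/2v}$. Jensen's inequality and $\mathbb E(1+X)^{-1}\le1/v$ give $\mathbb E\,d(v,1+X)\le1$.

**Lemma A.1.** $C_\gamma$ is continuous on $[0,1]^2$.

*Proof.* Near a point with $a>0$, the function $g(x)$ is Lipschitz in $(a,\nu)$, uniformly in $x$. It vanishes when $x^-\ge1/a$. Since $\sup_\lambda\lambda\Pr[W^-\le j]<\infty$ for each $j$, continuity follows.

Now let $(a,\nu)\to(0,\nu_0)$ with $a>0$, and put $z^*=C_\gamma(0,\nu_0)$. With $\lambda=z/a$, we have $\lambda\mathbb Eg=z\,\mathbb E[g/a]\le z$.

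For fixed $z<z^*$, we have $a|W|\to z$ and $aW^-\to(K-1)z/K$ in probability. Hence $\mathbb E[g/a]\to1$.

For $z\ge z^*+\varepsilon$, the event $g>0$ requires some $W_k\le(1-\varepsilon')\lambda/K$, for a fixed $\varepsilon'>0$. Hence $\lambda\mathbb Eg\le aK\lambda e^{-\varepsilon'^2\lambda/2K}=O(a)$. ∎

**Lemma A.2.** Suppose $\mu\ge n^{-o(1)}$, $\lambda>0$, and $D=d(\lambda,\mu)=\Omega(\ell)$. Let $X_1,\dots,X_K$ be independent $\mathrm{Poi}(\lambda/K)$ variables. Put $w=\log(\lambda/\mu)$ and $L_k=X_kw-(\lambda-\mu)/K$. Then:

1. For every nonempty set $\mathcal K$ of partitions, $d\big(\sum_{k\in\mathcal K}X_k,|\mathcal K|\mu/K\big)\ge\sum_{k\in\mathcal K}L_k$.
2. For fixed $\varepsilon>0$, $D\cdot\Pr[\min_kL_k<(1-\varepsilon)D/K]=o(\ell)$.
3. If $D=O(\ell)$, then $L_k=D/K+o(\ell)$ in probability.

*Proof.* Part 1 holds because the left side of (2) is nonnegative.

The mean of $L_k$ is $D/K$ and its variance is $\lambda w^2/K$. Put $h=2+\max(w,0)$. Since $D/\lambda=w-1+e^{-w}\ge w^2/h$, the variance is at most $hD/K$. If $w\ge2$, then $D\ge\lambda$, so $w\le\log(D/\mu)$. Thus $h\le\log D+o(\ell)$ in all cases.

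Chebyshev's inequality now proves part 3, and also part 2 when $w\le0$. When $w>0$, the Poisson lower tail bounds the quantity in part 2 by
$$KD\,e^{-\varepsilon^2D/(2Kh)}=O(h^2/D)=o(\ell).\qquad∎$$

**Lemma A.3.** There is an event $G$, determined by the counts before insertion, with $\Pr[G^c]$ smaller than any prescribed power of $1/n$. The following hold uniformly in $p$.

1. On $G$, with or without the canary, $\hat\alpha$ belongs to a deterministic set $\mathcal A$ of $O(\sqrt\ell)$ values.
2. For $\hat\alpha\in\mathcal A$, $\kappa\in(0,1]$ and $x\ge0$,
$$|d(x,\kappa\hat\mu_y)-d(x,\kappa\mu_y)|\le o(1)\,\big(d(x,\kappa\mu_y)+\ell\big).$$
3. There is $\omega\to0$ such that, for $y\notin S$, $\tau\le3$, and any nonempty set $\mathcal K$ of partitions without the canary,
$$\Pr\Big[\exists\hat\alpha\in\mathcal A:\ d\Big(\sum_{k\in\mathcal K}X_{ky},|\mathcal K|\hat\mu_y/K\Big)\ge\tau\ell\Big]\le n^{-\tau+\omega}.\tag{4}$$
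4. Without the canary, $\mathbb E\sum_yd(\mu_y,\hat\mu_y)=O(1)$.
5. Without the canary, $d(\lambda_y,1+|X_y|)$ and $d(\lambda_y,K(1+\min_kX_{ky}))$ have expectations $O(1)$, and are $O(\ell^2)$ on $G$.

*Proof.* For a large constant $c$, let $G$ require two conditions:

- The estimate of every block disjoint from $S$ is within $c\sqrt{\ell/N}$ of $\alpha$.
- Every count satisfies $|X_{ky}-\lambda_y/K|\le c(\sqrt{\lambda_y\ell}+\ell)$.

Chernoff bounds control $\Pr[G^c]$.

At most $s+1$ blocks meet $S$ or contain the canary. The median therefore lies between the estimates of two other blocks. This gives $|\hat\alpha-\alpha|=O(\sqrt{\ell/N})$ on $G$, and rounding proves part 1. It also gives $\mathbb E(\hat\alpha-\alpha)^2=O(1/N)$. Part 4 follows because its sum equals $Nd(\alpha,\hat\alpha)\le2N(\hat\alpha-\alpha)^2$.

For part 2, put $v=\kappa\mu_y$, $\delta=\log(\hat\alpha/\alpha)$ and $\varepsilon=(\max b+\ell/N)^{1/4}$. For large $n$, $|\delta|\le\varepsilon$. Nonnegativity of (2) at $w=\pm\delta/\varepsilon$ yields
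$$|(x-v)\delta|\le\varepsilon d(x,v)+v\delta^2/\varepsilon.$$
By (2) at $w=\delta$, the difference in part 2 is at most $\varepsilon d(x,v)+2v\delta^2/\varepsilon$. Finally, $v\delta^2=O(\ell\max b)$.

Part 3 follows from part 2 and the Chernoff bound.

For part 5, homogeneity gives
$$d(\lambda_y,K(1+\min_kX_{ky}))\le K\sum_kd(\lambda_y/K,1+X_{ky}).$$
The expectations are then bounded using $\mathbb E\,d(v,1+X)\le1$. The bounds on $G$ follow from (3), treating separately $\lambda_y$ above and below a large multiple of $\ell$. ∎

In both algorithms, under the hypotheses of their theorems, $u_y\ge n^{-2}$ and $\sum_yu_y\le2N+Kn+\sum_y|X_y|$. By Cauchy–Schwarz, we may therefore choose $G$ so that $G^c$ contributes $o(1)$ to $N\,\mathbb E\,\mathrm{KL}(p\|r)$. We also take $\Pr[G^c]\le n^{-2}$.

In bounding extraction, part 1 lets us treat $\hat\alpha$ as a fixed element of $\mathcal A$. A union bound then costs a factor $O(\sqrt\ell)$ and an additive $n^{-2}$.

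### A.2 Proof of the Lower Bound in Theorem 3.4

Consider a $\gamma$-protected learner. We may assume its risk is $O(\ell/N)$. Pass to a subsequence on which the parameters of a maximizing tier converge to $(a,\nu)$. By Lemma A.1, it suffices to prove the constant $C_\gamma(a,\nu)$. This is zero when $\nu=0$, so assume $\nu>0$.

**The prior.** Choose disjoint subsets $U_1,\dots,U_s$ of the tier, each of size $n^{\nu+o(1)}$. If $a=0$, choose them so that $Nb(y)=(1+o(1))\mu_0$ on their union, for some $\mu_0$. By pigeonhole, this loses only a factor $O(\ell)$ in size.

Draw $Z_h$ uniformly from $U_h$, independently, and set
$$p=\alpha b+\frac\Delta N\sum_{h=1}^s\delta_{Z_h},\qquad\alpha=1-s\Delta/N.$$
If $a>0$, let $\Delta>0$ be any constant. If $a=0$, fix $0<z<C_\gamma(0,\nu)$ and choose $\Delta>0$ with $d(\mu_0+\Delta,\mu_0)=z\ell$.

In the latter case, $z\ell\ge\Delta^2/(2(\mu_0+\Delta))$ gives $\Delta=O(\sqrt{\mu_0\ell}+\ell)$, and hence $\Delta^2/\mu_0\le n^{o(1)}$. Differentiation shows that $d(\mu+\Delta,\mu)$ decreases in $\mu$, while $\mu\,d(\mu+\Delta,\mu)$ increases. So replacing $\mu_0$ by $(1+o(1))\mu_0$ changes $z\ell$ by $o(\ell)$.

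In both cases, $\Delta^2/N=o(\ell)$ and $\alpha\to1$.

All terms of the first sum in (1) are nonnegative. We bound the term at $Z=Z_1$, conditionally on $Z_2,\dots,Z_s$. The other $s-1$ terms are treated identically.

**Change of measure.** Let $\alpha'=\alpha+\Delta/N$, let $\mu'_y=\alpha'Nb(y)$, and define
$$p'=\alpha'b+\frac\Delta N\sum_{h\ge2}\delta_{Z_h}\in\mathcal P_s.$$
Consider the following laws of $Z$, the counts and $r$:

- Under $P$, the data comes from $p$.
- Under $Q_0$, the data comes from $p'$.
- Under $Q_i$, the data comes from $p'$, with $\mathrm{Poi}(\Delta/K)$ extra copies of $Z$ in partition $i$.
- Under $\widetilde P$, such extra copies are added independently to every partition.

By (3), $\mathrm{KL}(P\|\widetilde P)\le2\Delta^2/N=o(\ell)$. The positive part of a log-likelihood ratio has mean at most the divergence plus one. Thus $\log(dP/d\widetilde P)\le o(\ell)$ with $P$-probability $1-o(1)$.

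With $L_k=X_{kZ}\log(1+\Delta/\mu'_Z)-\Delta/K$, we have
$$\log\frac{d\widetilde P}{dQ_0}=\sum_kL_k,\qquad\log\frac{d\widetilde P}{dQ_i}=\sum_{k\ne i}L_k.$$

**Counting raised tokens.** Given thresholds $v_y>\mu_y$, define
$$B=\{y\in U_1:Nr(y)\ge v_y\},\qquad M=1+\frac{\ell^2}{\min_{y\in U_1}d(\mu_y,v_y)}.$$
Each $y\in B\setminus\{Z\}$ contributes at least $d(\mu_y,v_y)$ to (1). Markov's inequality therefore gives $P[|B|>M]=o(1)$.

Let $H=\{Z\in B,\ |B|\le M\}$. Under $Q_0$, the output is independent of $Z$, so $Q_0[H]\le M/|U_1|$.

The law $Q_i$ is a mixture over $J$ of canary games, conditioned on $Z\in U_1$. In the unconditioned mixture, guessing a uniform element of $B$ succeeds with probability at least $(|U_1|/n)\,Q_i[H]/M$. Protection thus gives $Q_i[H]\le Mn^{1-\gamma}/|U_1|$.

Consequently, for any event $F$,
$$P[Z\in B,\ F]\le o(1)+\begin{cases}Mn^{\tau-\nu+o(1)}&\text{if }\sum_kL_k\le(\tau+o(1))\ell\text{ on }F,\\ Mn^{\tau-\nu'+o(1)}&\text{if }\sum_{k\ne i}L_k\le(\tau+o(1))\ell\text{ on }F.\end{cases}\tag{5}$$

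**Case $a=0$.** Fix $\varepsilon>0$ and take $v_y=\mu_ye^{\varepsilon\ell/\Delta}$. Then
$$d(\mu_y,v_y)\ge\mu_y(\varepsilon\ell/\Delta)^2/2\ge n^{-o(1)},$$
so $M=n^{o(1)}$.

Each $L_k$ is stochastically smaller under $P$ than under $\widetilde P$. By Lemma A.2, all $L_k$ are at most $(z/K+o(1))\ell$ with $P$-probability $1-o(1)$.

Either $z<\nu$ or $(K-1)z/K<\nu'$, so (5) gives $P[Z\in B]\to0$. When $Z\notin B$, identity (2) shows that the loss at $Z$ is at least
$$d(\mu_Z+\Delta,\mu_Z)-\varepsilon\ell=(z-\varepsilon-o(1))\ell.$$
Let $\varepsilon\downarrow0$ and $z\uparrow C_\gamma(0,\nu)$.

**Case $a>0$.** Fix a count vector $x$ with $g(x)>0$, and fix $0<t<g(x)$. Take $v_y=n^{-t}$. Since $\mu_y\le n^{-a+o(1)}$ and $t<a$, we have $M=n^{t+o(1)}$.

Let $F=\{X_Z=x\}$ and let $i$ maximize $x_i$. Since $t<g(x)$, either $t+a|x|<\nu$ or $t+ax^-<\nu'$. On $F$, every $L_k$ in the corresponding sum is at most $(ax_k+o(1))\ell$:

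- For $a<1$, this holds because $\mu'_Z=n^{-a+o(1)}$.
- For $a=1$, the strict inequality forces those $x_k$ to be zero.

Hence (5) gives $P[Z\in B,X_Z=x]\to0$.

When $Z\notin B$, the loss at $Z$ is at least $\Delta t\ell-1$, by (3). Moreover, $X_Z$ converges in law to $W$ with $\lambda=\Delta$. Sum over any finite set of vectors $x$, let each $t\uparrow g(x)$, and enlarge the set. The expected loss at $Z$ is at least $(\Delta\,\mathbb Eg(W)-o(1))\ell$. Taking the supremum over $\Delta$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

Part 1 follows from (4).

For part 2, fix $\hat\alpha\in\mathcal A$. Unless $Z\in\bigcap_{k\ne i}I_k$, the output equals the output without the canary. That output and the counts before insertion are independent of $Z$. By (4) and independence of the partitions, the exceptional event has probability at most $s/n+n^{-(K-1)\theta+o(1)}$.

For part 3, apply (1) on $G$. The events in (4) are independent across partitions. Hence a token $y\notin S$ is retained by all constituents with probability at most $n^{-K\theta+o(1)}$. Such a token costs $O(\ell^2)$, so these tokens contribute $o(1)$ in total because $K\theta>1$. The other tokens outside $S$ contribute $O(1)$ by Lemma A.3.

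Let $y\in S$ and $D=d(\lambda_y,\mu_y)$. The event that all constituents retain $y$ contributes $O(1)$. Otherwise, the loss is
$$d(\lambda_y,\hat\mu_y)\le(1+o(1))D+o(\ell).$$
This suffices when $D\le(K\theta+\varepsilon)\ell$.

For larger $D$, take a small fixed $\varepsilon'>0$. By Lemmas A.2 and A.3, all constituents retain $y$ whenever $\min_kL_k\ge(1-\varepsilon')D/K$. The complementary event contributes $o(\ell)$ by Lemma A.2. Let $\varepsilon\downarrow0$. ∎

### A.4 Proof of Theorem 4.3

Choose $\eta\to0$ with $(\omega+\log\ell/\ell)/\eta\to0$. Then $n^{-\eta+\omega}$ is smaller than every fixed power of $1/\ell$. In particular, the total reset probability is at most $2n^{-\eta}/\eta=o(1)$. We repeatedly use $\sum_yn^{-\nu_y}=O(\ell)$.

**Protection.** Fix $\hat\alpha\in\mathcal A$. Label each token by its final level, together with $|X_y|$ if that level is zero. These labels determine $r$. They are independent across tokens, and the canary affects only its own label.

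For $y\notin S$, let $Q_y$ and $P_y$ be the laws of its label without and with the canary at $y$. By (4), level zero has $Q_y$-probability at most $1/2$. Hence $Q_y(t)\ge\rho_{y,t}/2$ for every positive level $t$.

The canary does not affect $E_i$. A level at most $t$ in step 2 requires $E_i\ge\nu'_y+2\eta-t$. By (4),
$$P_y(0)\le n^{-\nu'_y-2\eta+\omega},\qquad P_y(t)\le\rho_{y,t}+\min\{1,n^{t-\nu'_y-2\eta+\omega}\}\quad(t>0).$$
Treating $t\ge\nu_y$ and $t<\nu_y$ separately gives, for $t>0$ and large $n$,
$$\frac{P_y(t)}{Q_y(t)}\le2+2\max\{n^\eta,n^{1-\gamma-\eta+\omega}\}\le\Lambda:=4n^{1-\gamma-\eta+\omega}.$$

Let $q_y$ be the probability that the adversary guesses $y$ when there is no canary. Its success probability given $Z=y\notin S$ is at most $P_y(0)+\Lambda q_y$. Since $\sum_yq_y\le1$, its overall success probability is at most
$$\frac sn+\frac1n\sum_yn^{-\nu'_y-2\eta+\omega}+\frac\Lambda n=O(\ell)\,n^{-\gamma-\eta+\omega}.$$
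After the union bound over $\mathcal A$, this is at most $n^{-\gamma}$ for large $n$.

**Unshifted tokens.** We apply (1) on $G$. For $y\notin S$, level zero has probability at most $n^{-\nu_y-2\eta+\omega}$ and costs $O(\ell^2)$. These cases contribute $o(1)$ in total.

A positive level costs at most $d(\mu_y,\hat\mu_y)+n^{-t_y}$, by (3). The first terms sum to $O(1)$ in expectation. By (4) applied to $E_0$, the second terms contribute at most
$$\sum_y\sum_{t>0}n^{-t}\big(n^{t-\nu_y-2\eta+\omega}+\rho_{y,t}\big)=O(\ell/\eta)\,n^{-\eta}=o(1).$$

**Shifted tokens.** Let $y\in S$ and $\lambda=\lambda_y$. Level zero contributes $O(1)$ by Lemma A.3. It remains to bound the contribution of positive levels by $(C_\gamma(a_y,\nu_y)+o(1))\ell$. To prove this uniformly, it suffices, by compactness and Lemma A.1, to consider sequences with $(a_y,\nu_y)\to(a,\nu)$.

*Case $a=0$.* Here $\mu_y\ge n^{-o(1)}$. With $D=d(\lambda,\mu_y)$, a positive level costs at most
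$$d(\lambda,\hat\mu_y)+1\le(1+o(1))D+o(\ell).$$
This suffices when $D\le(C_\gamma(0,\nu)+\varepsilon)\ell$.

Otherwise, take a small fixed $\varepsilon'>0$. When $\min_kL_k\ge(1-\varepsilon')D/K$, Lemmas A.2 and A.3 give
$$E_0\ge(1-2\varepsilon')\frac D\ell>\nu_y+2\eta,\qquad\min_{k\ge1}E_k\ge(1-2\varepsilon')\frac{(K-1)D}{K\ell}>\nu'_y+2\eta.$$
Thus $t_y=0$. The complementary event contributes $o(\ell)$ by Lemma A.2.

*Case $a>0$.* Here $\hat\mu_y\le n^{-a+o(1)}$, so (3) gives
$$E_0\ge(a-o(1))|X_y|-o(1),\qquad\min_{k\ge1}E_k\ge(a-o(1))X_y^--o(1).$$
Therefore $t_y=0$ whenever $X_y^-\ge2/a$. Before any reset,
$$t_y\le\max\{0,\ \nu-a|X_y|,\ \nu'-aX_y^-\}+o(1).$$

If $a<1$, we also have $\hat\mu_y\ge n^{-a-o(1)}$. If $a=1$, the cap in the definition of $g$ is inactive. In either case, a positive level that is not reset satisfies
$$\log(1/u_y)\le(g(X_y)+o(1))\ell.$$
A reset has conditional probability $o(1)$ and gives $\log(1/u_y)\le2\ell$.

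At positive levels $u_y\le2$, so $d(\lambda,u_y)\le\lambda\log(1/u_y)+\lambda^2+2$. The quantity $(1+\lambda^2)\Pr[X_y^-<2/a]$ is bounded uniformly in $\lambda$. The contribution of positive levels is therefore at most
$$\ell\,\lambda\,\mathbb Eg(X_y)+o(\ell)\le(C_\gamma(a,\nu)+o(1))\ell.$$

Summing over $y\in S$ completes the proof. ∎
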